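\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Risk-sensitive Ergodic Games with Additive Costs and Transitions Need Not Have a Stationary Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bose, Pal, Pradhan and Saha state that a two-person stochastic game on a Polish space with risk-sensitive ergodic costs has a stationary Nash equilibrium if its costs and transitions are additive and satisfy certain continuity, ergodicity and density conditions. We show that this statement is false, by an explicit game with two actions per player. We then give short proofs of two corrected statements. Their continuity and density conditions alone yield a Nash equilibrium in Markov strategies. A stationary equilibrium exists if, in addition to their hypotheses, the transition density is bounded above and away from zero and neither player's one-stage cost depends on that player's own action.
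\end{abstract}

\noindent {\bf Key Words}: Nonzero-sum game, risk-sensitive ergodic cost, stationary equilibrium, Markov equilibrium, counterexample

\noindent {\bf Mathematics Subject Classification}: 91A15, 91A50

\section{Introduction}

This paper concerns two-person nonzero-sum stochastic games in discrete time, with a Polish state space, bounded costs and the risk-sensitive ergodic criterion. The main theorem of Bose, Pal, Pradhan and Saha \cite[Theorem 4.1]{BPPS} asserts that such a game has a stationary Nash equilibrium under an additive reward, additive transition (ARAT) condition and some regularity conditions, all recalled in Section 2. Our aim was a simpler proof of that theorem at full strength. \emph{No such proof is possible, because the theorem is false.} Theorem \ref{counter} gives a game that satisfies every one of its hypotheses and has no stationary equilibrium. Theorem \ref{markov} shows that the assertion becomes true when ``stationary'' is replaced by ``Markov''. Theorem \ref{stationary} recovers a stationary equilibrium under two further hypotheses: a two-sided bound on the transition density, and costs that do not depend on the payer's own action.

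The trouble comes from the form of the criterion. A risk-neutral player adds the current cost to the expected continuation cost. Under ARAT this sum splits into a function of one player's action and a function of the other's. A risk-sensitive player multiplies the expected continuation cost by the exponential of the current cost. The product has cross terms, so the set of equilibrium costs of a one-stage game need not be convex, even under ARAT.

Risk-sensitive control of Markov chains goes back to \cite{HM}. General state spaces are treated in \cite{DS}, and \cite{BB} is a survey. For risk-sensitive games, see \cite{BR} for the zero-sum case on Borel spaces and \cite{BG} for the nonzero-sum case on countable spaces. In the risk-neutral theory, ARAT is used in \cite{HPRV} for discounted games and in \cite{GB} for ergodic games. Without additivity, Nowak and Raghavan \cite{NR} obtain stationary equilibria of discounted games with the help of a public random signal. The work closest to our example is that of Levy \cite{Levy} and Levy and McLennan \cite{LM}. The latter paper gives a risk-neutral discounted game, with absolutely continuous transitions and more than two players, that has no stationary equilibrium. We owe to these papers the idea of forcing the values to a point that lies in the convex hull of the one-stage equilibrium values but is not one of them.

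We carry out this idea with an analytic transition density. In our example, player 2's incentive to switch actions is an analytic function of the state $x\in[0,1]$. It therefore has finitely many zeros or vanishes identically, and each alternative quickly gives a contradiction. We have not seen this device used for this purpose before. The positive results adapt known methods. The Markov equilibrium is assembled from finite-horizon equilibria, found by backward induction as in \cite{Rieder} and played in long blocks, as is usual in repeated games. The stationary equilibrium comes from the fixed point argument on value functions of \cite{NR}. No result of \cite{BPPS} is used.

Section 2 sets out the model and the hypotheses. Section 3 relates stationary equilibria to one-stage games. The counterexample is in Section 4, and the two existence theorems are in Section 5.

\section{The Game Model}

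We work in the model of \cite{BPPS}. A game $\{X,A,B,P,c_1,c_2\}$ consists of
\begin{itemize}
\item a Polish state space $X$;
\item compact metric action spaces $A$ and $B$ for players 1 and 2;
\item a Borel transition kernel $P(dy|x,a,b)$;
\item bounded Borel costs $c_i(x,a,b)$, $i=1,2$, continuous in $(a,b)$.
\end{itemize}
At time $t$ the players observe the history up to the state $X_t$ and independently draw actions $A_t$ and $B_t$. A strategy is a Borel rule for these draws. It is \emph{Markov} if it uses only $(t,X_t)$, and \emph{stationary} if it uses only $X_t$. Write $\mathcal P(\cdot)$ for the space of probability measures with the topology of weak convergence. The stationary strategies are then the Borel maps $\Phi:X\to\mathcal P(A)$ and $\Psi:X\to\mathcal P(B)$, and they form the sets $S_1$ and $S_2$.

Functions of $(a,b)$ are extended to $(\varphi,\psi)\in\mathcal P(A)\times\mathcal P(B)$ by integration against $\varphi\otimes\psi$. We abbreviate $\int f\,d\mu$ to $\mu(f)$.

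\medskip
\noindent{\bf Ergodic cost criterion:} Player $i$ seeks to minimize
\[
J_i^{\pi^1,\pi^2}(x)=\limsup_{n\to\infty}\frac1n\ln E_x^{\pi^1,\pi^2}\big[e^{C_i^n}\big],
\qquad C_i^n=\sum_{t=0}^{n-1}c_i(X_t,A_t,B_t).
\]
Adding a constant to $c_i$ adds the same constant to $J_i$, so it does not matter whether costs are required to be nonnegative.

\medskip
\noindent{\bf Nash equilibrium:} This is a pair $(\pi^{*1},\pi^{*2})$ such that
\[
J_1^{\pi^{*1},\pi^{*2}}(x)\le J_1^{\pi^1,\pi^{*2}}(x),\qquad
J_2^{\pi^{*1},\pi^{*2}}(x)\le J_2^{\pi^{*1},\pi^2}(x)
\]
for all strategies $\pi^1,\pi^2$ and all $x\in X$.

\medskip
Theorem 4.1 of \cite{BPPS} claims that a Nash equilibrium exists in $S_1\times S_2$ under the next four assumptions. The numbers in the headings are those of \cite{BPPS}.

\begin{assumption}[continuity; 2.1]\label{cont}
For each $x$ and each bounded Borel $f$, the integral $\int f(y)P(dy|x,a,b)$ is continuous in $(a,b)$.
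\end{assumption}

\begin{assumption}[ergodicity; 2.2]\label{erg}
For some $\delta\in(0,1)$, any two of the measures $P(\cdot|x,\varphi,\psi)$ differ by at most $2\delta$ in total variation norm. Each $P(\cdot|x,a,b)$ gives positive mass to every nonempty open set.
\end{assumption}

\begin{assumption}[density; 3.1 and 3.2]\label{dens}
There are $\lambda\in\mathcal P(X)$ and $\kappa<\infty$ such that $P(dy|x,a,b)=h(x,a,b,y)\lambda(dy)$ and $h(x,a,b,y)\le\kappa\,h(x',a,b,y)$ for all $x,x',a,b,y$.
\end{assumption}

\begin{assumption}[ARAT; 4.1 and 4.2]\label{arat}
We have $P(\cdot|x,a,b)=P_1(\cdot|x,a)+P_2(\cdot|x,b)$ for substochastic kernels $P_1,P_2$. Their $\lambda$-densities $h_1(x,a,y)$ and $h_2(x,b,y)$ are continuous in the action, and $\sup_a h_1(x,a,\cdot)+\sup_b h_2(x,b,\cdot)$ is $\lambda$-integrable for each $x$. Also $c_i(x,a,b)=c_{i1}(x,a)+c_{i2}(x,b)$, with both terms bounded and continuous in the action.
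\end{assumption}

The following strengthening of Assumption \ref{dens} is not made in \cite{BPPS}. Our counterexample satisfies it as well.

\begin{assumption}\label{two}
The density in Assumption \ref{dens} satisfies $\gamma^{-1}\le h\le\gamma$ for some constant $\gamma\ge1$.
\end{assumption}

\section{Solution to the optimality equations}

In this section we reduce the equilibrium property of a stationary pair to a condition on one-stage games. Let $\mathbb B_+(X)$ be the set of bounded Borel functions on $X$ with positive infimum. For bounded Borel $f$ and for $w=(w_1,w_2)\in\mathbb B_+(X)^2$, put
\[
Q_if(x,a,b)=e^{c_i(x,a,b)}\int_X f(y)P(dy|x,a,b),\qquad
u_i^w(x,a,b)=\frac{Q_iw_i(x,a,b)}{\lambda(w_i)}.
\]
Let $G(x,w)$ be the one-stage game, in mixed actions, in which player $i$ minimizes $u_i^w(x,\cdot,\cdot)$.

The first lemma is a classical Perron--Frobenius theorem; see \cite{Birkhoff,Hopf}. We include its short proof.

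\begin{lem}\label{PF}
Suppose Assumption \ref{two} holds and $(\Phi,\Psi)\in S_1\times S_2$. There is $w\in\mathbb B_+(X)^2$ with
\begin{equation}\label{eig}
w_i(x)=u_i^w(x,\Phi(x),\Psi(x)),\qquad x\in X,\ i=1,2.
\end{equation}
For any such $w$ we have $J_i^{\Phi,\Psi}\equiv\ln\lambda(w_i)$.
\end{lem}

\begin{proof}
Fix $i$ and let $Rf(x)=Q_if(x,\Phi(x),\Psi(x))$. The kernel $R$ has a $\lambda$-density with values in an interval $[m,M]$, where $m>0$. Put $f_n=R^n1$ and $g_n=f_{n+1}/f_n$. Then
\[
g_{n+1}(x)=\frac{R(f_ng_n)(x)}{Rf_n(x)}
\]
is the mean of $g_n$ under a probability measure. For every $x$, this measure dominates the same measure $\frac mM f_n\,d\lambda/\lambda(f_n)$, of mass $m/M$. Hence the intervals $[\inf g_n,\sup g_n]\subset[m,M]$ are nested, and each has length at most $1-m/M$ times that of the one before.

Thus $g_n$ tends to a constant $r>0$, uniformly and at a geometric rate. It follows that $r^{-n}f_n=\prod_{k<n}(g_k/r)$ converges uniformly to some $f\in\mathbb B_+(X)$, and $Rf=rf$. The function $w_i=rf/\lambda(f)$ satisfies \eqref{eig}.

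Finally, \eqref{eig} gives $R^nw_i=\lambda(w_i)^nw_i$. Since $w_i\in\mathbb B_+(X)$, the quantity $E_x^{\Phi,\Psi}[e^{C_i^n}]=R^n1(x)$ lies between two fixed positive multiples of $\lambda(w_i)^n$.
\end{proof}

\begin{prop}\label{char}
Suppose Assumption \ref{two} holds, and let $\Phi,\Psi,w$ satisfy \eqref{eig}.
\begin{itemize}
\item[(i)] If $(\Phi(x),\Psi(x))$ is an equilibrium of $G(x,w)$ for every $x$, then $(\Phi,\Psi)$ is a Nash equilibrium.
\item[(ii)] If $A$ and $B$ are finite and $(\Phi,\Psi)$ is a Nash equilibrium, then $(\Phi(x),\Psi(x))$ is an equilibrium of $G(x,w)$ for $\lambda$-almost every $x$.
\end{itemize}
\end{prop}

\begin{proof}
By symmetry it suffices to treat player 1. Let $r=\lambda(w_1)$.

(i) We have $Q_1w_1(x,\varphi,\Psi(x))\ge rw_1(x)$ for all $x$ and $\varphi$. Successive conditioning gives $E_x^{\pi^1,\Psi}[e^{C_1^n}w_1(X_n)]\ge r^nw_1(x)$ for every strategy $\pi^1$. Hence $J_1^{\pi^1,\Psi}\ge\ln r=J_1^{\Phi,\Psi}$.

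(ii) Suppose $\Phi(x)$ fails to be a best reply on a set of positive measure. Then for some action $a$ the set $E=\{x:u_1^w(x,a,\Psi(x))<w_1(x)\}$ has positive measure. Let $\Phi'$ play $a$ on $E$ and agree with $\Phi$ elsewhere. Let $R'f(x)=Q_1f(x,\Phi'(x),\Psi(x))$; this kernel has density at least some $m>0$.

The function $d=rw_1-R'w_1$ is nonnegative and $\lambda(d)>0$. Therefore
\[
(R')^2w_1=rR'w_1-R'd\le r^2w_1-m\lambda(d)\le s^2w_1
\]
for some $s\in(0,r)$, because $w_1$ is bounded. Iterating gives $J_1^{\Phi',\Psi}(x)\le\ln s<\ln r$ for every $x$, which is a contradiction.
\end{proof}

\section{Non-existence of stationary Nash equilibrium}

We now construct the counterexample. Let $X=[0,1]\cup\{L,H\}$, where $L$ and $H$ are isolated points. Let $A=B=\{0,1\}$ and $\varepsilon=10^{-4}$. Define signed measures of total mass zero by
\[
\sigma(f)=f(H)-f(L),\qquad
\nu_x(f)=\int_0^1e^{xy}\big(f(y)-f(L)\big)\,dy\quad(x\in[0,1]),
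\]
and put
\[
\lambda=\tfrac12(\delta_L+\delta_H)+\varepsilon\nu_0 .
\]
So $\lambda$ has mass $\frac12-\varepsilon$ at $L$ and mass $\frac12$ at $H$, and equals $\varepsilon$ times Lebesgue measure on $[0,1]$. The transitions and costs are as follows.
\begin{equation}\label{game}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
\text{state}&P(\cdot|x,a,b)&e^{c_1}&e^{c_2}\\ \hline
L&\lambda&1&1\\
H&\lambda-\frac12\varepsilon a\,\nu_0&9&5^{a}\\
x\in[0,1]&\lambda+\frac38(a-b)\sigma+\varepsilon b\,\nu_x&\frac65\,2^{b-a}&5^{1-2a}
\end{array}
\end{equation}

\begin{lem}\label{hyp}
The game \eqref{game} satisfies Assumptions \ref{cont}--\ref{two}, with $\frac15<h<5$.
\end{lem}

\begin{proof}
Each measure in the table has total mass one. For $x=L$ the density is $1$, and for $x=H$ it lies in $[\frac12,2]$. For $x\in[0,1]$ it equals $1+be^{xy}$ at $y\in[0,1]$ and $1+\frac34(a-b)$ at $y=H$, and it is within $10^{-3}$ of $1-\frac34(a-b)$ at $y=L$. So $\frac15<h<5$.

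This gives Assumptions \ref{dens} and \ref{two}, with $\kappa=25$. It also gives Assumption \ref{erg} with $\delta=\frac45$, since $P\ge\lambda/5$ and $\lambda$ has full support. All the continuity and integrability requirements hold because $A$ and $B$ are finite.

Taking logarithms in the table shows that the costs are additive. For $x\in[0,1]$ take
\[
P_1=\tfrac12\lambda+\tfrac38(a-\tfrac12)\sigma,\qquad
P_2=\tfrac12\lambda-\tfrac38(b-\tfrac12)\sigma+\varepsilon b\,\nu_x .
\]
These measures are nonnegative on $[0,1]$ and give mass at least $\frac1{16}-3\varepsilon$ to each of $L$ and $H$. At the states $L$ and $H$ take $P_2=\frac12\lambda$ and $P_1=P-\frac12\lambda$, which is nonnegative and independent of $b$. This proves Assumption \ref{arat}.
\end{proof}

Fix $(\Phi,\Psi)\in S_1\times S_2$, take $w$ from Lemma \ref{PF}, and write $u_i=u_i^w$. The first row of the table and the bounds on $h$ give
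\begin{equation}\label{basic}
w_1(L)=w_2(L)=1,\qquad \tfrac15e^{c_i}<u_i<5e^{c_i}.
\end{equation}
The second row gives
\begin{equation}\label{atH}
u_1(H,a,b)=9-\frac{9\varepsilon a}{2\lambda(w_1)}\int_0^1\big(w_1(y)-1\big)\,dy .
\end{equation}
The next lemma shows that on $[0,1]$ player 1 wants to choose the action that player 2 does not choose.

\begin{lem}\label{matrix}
For $x\in[0,1]$, the number $u_1(x,a,b)$ is within $0.03$ of $1.2$ if $a=b$, and within $0.03$ of $0.96$ if $a\ne b$.
\end{lem}

\begin{proof}
Let $r=\lambda(w_1)$. By \eqref{eig} and \eqref{basic} we have $w_1(H)>\frac95$, so $r>1$. Likewise $0<w_1<12$ on $[0,1]$, so $|\nu_x(w_1)|\le11(e-1)<20$. Now \eqref{atH} gives $|w_1(H)-9|\le90\varepsilon$. Since $r=\frac12(1+w_1(H))+\varepsilon\nu_0(w_1)$, we get $|r-5|\le65\varepsilon$.

For $x\in[0,1]$ we can write $\int w_1(y)P(dy|x,a,b)=r\big(1+\frac35(a-b)\big)+\eta$, where
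\[
\eta=(a-b)\Big[\tfrac38\big(w_1(H)-9\big)-\tfrac35(r-5)\Big]+\varepsilon b\,\nu_x(w_1),
\qquad|\eta|<100\varepsilon .
\]
Hence $u_1(x,a,b)$ is within $\frac{12}5\cdot100\varepsilon<0.03$ of $\frac65\,2^{b-a}\big(1+\frac35(a-b)\big)$. This expression equals $\frac65$ for $a=b$ and $\frac{24}{25}$ for $a\neq b$.
\end{proof}

\begin{thm}\label{counter}
The game \eqref{game} satisfies Assumptions \ref{cont}--\ref{two} and has no Nash equilibrium in $S_1\times S_2$. In particular, Theorem 4.1 of \cite{BPPS} is false.
\end{thm}

\begin{proof}
The assumptions were checked in Lemma \ref{hyp}. Suppose $(\Phi,\Psi)$ is a Nash equilibrium. Let $p(x)$ and $q(x)$ be the probabilities of action $1$ under $\Phi(x)$ and $\Psi(x)$. By Proposition \ref{char}(ii), $(\Phi(x),\Psi(x))$ is an equilibrium of $G(x,w)$ at $x=H$ and at Lebesgue almost every $x\in[0,1]$. Put $f=w_2-1$ and
\[
D(x)=\varepsilon\int_0^1e^{xy}f(y)\,dy-\tfrac38f(H).
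\]
We record four facts, in which $x$ stands for almost every point of $[0,1]$.

\begin{itemize}
\item[(a)] \emph{If $D(x)<0$ then $q(x)=1$, and if $D(x)>0$ then $q(x)=0$.} Indeed, the table gives $u_2(x,a,1)-u_2(x,a,0)=5^{1-2a}D(x)/\lambda(w_2)$.

\item[(b)] \emph{If $q(x)\in\{0,1\}$, then $p(x)=1-q(x)$ and $w_1(x)<1$. If $0<p(x)<1$, then $w_1(x)>1$.} The first claim is immediate from Lemma \ref{matrix}. In the second, both actions cost player 1 exactly $w_1(x)$, and by the same lemma their average cost is at least $1.05$.

\item[(c)] \emph{If $p(x)=0$ then $f(x)>0$, and if $p(x)=1$ then $f(x)<0$.} This follows from \eqref{eig} and \eqref{basic}, since $e^{c_2}$ equals $5$ in the first case and $\frac15$ in the second.

\item[(d)] \emph{If $w_1<1$ almost everywhere on $[0,1]$, then $f(H)=0$. If $w_1>1$ almost everywhere on $[0,1]$, then $f(H)>0$.} In the first case \eqref{atH} forces $p(H)=0$, and the table gives $w_2(H)=1$. In the second it forces $p(H)=1$, and \eqref{basic} gives $w_2(H)>1$.
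\end{itemize}

The function $D$ extends to an entire function, so there are only two cases.

\medskip
\noindent\emph{Case 1: $D$ has finitely many zeros in $[0,1]$.} By (a), $q\in\{0,1\}$ almost everywhere. By (b) and (d), $f(H)=0$. Moreover, (a), (b) and (c) show that $f$ and $D$ have strictly opposite signs almost everywhere. Hence
\[
0>\int_0^1f(x)D(x)\,dx
=\varepsilon\int_0^1\!\!\int_0^1e^{xy}f(x)f(y)\,dx\,dy
=\varepsilon\sum_{n\ge0}\frac1{n!}\Big(\int_0^1y^nf(y)\,dy\Big)^2,
\]
which is impossible.

\medskip
\noindent\emph{Case 2: $D$ vanishes identically.} Its Taylor coefficients give $\int_0^1y^nf(y)\,dy=0$ for all $n\ge1$. Thus $yf(y)$ is orthogonal to all polynomials, and $f=0$ almost everywhere on $[0,1]$. Since $D=0$, we also get $f(H)=0$. But (c) now forces $0<p<1$ almost everywhere. Then (b) gives $w_1>1$ almost everywhere, and (d) gives $f(H)>0$. This is again a contradiction.
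\end{proof}

\begin{rem}\normalfont
The argument of \cite{BPPS} fails at its Lemma 4.1. That lemma asserts that weak star convergence of stationary strategies implies convergence of $\ln\iint e^{c_i(x,a,b)}\Phi_m(x)(da)\Psi_m(x)(db)$ at a given state $x$. In our game, let $\Psi_m$ always play $0$, and let $\Phi_m$ play the $m$th binary digit of $x$ on $[0,1]$ and $0$ elsewhere. On $[0,1]$ the weak star limit of $\Phi_m$ is a fair coin toss. For $i=1$ and $x\in[0,1]$ the double integral is always $\frac65$ or $\frac35$, whereas for the limit it is $\frac9{10}$.
\end{rem}

\section{Existence of Nash equilibrium}

In this section we prove the two corrected statements. We normalize the costs so that $0\le c_i\le\bar c$. We use three standard results.

\begin{itemize}
\item \emph{Glicksberg's theorem} \cite{Glicksberg}. A game with compact metric action spaces and continuous costs has an equilibrium in mixed actions.
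\item \emph{The Fan--Glicksberg theorem} \cite{Fan,Glicksberg}. Let $W$ be a nonempty compact convex subset of a Hausdorff locally convex space. A set-valued map of $W$ into itself with closed graph and nonempty convex values has a fixed point.
\item \emph{The measurable maximum theorem} \cite[Theorem 18.19]{AB}. Let $Z$ be a compact metric space and $x\mapsto\Gamma(x)\subset Z$ a measurable map with nonempty compact values. Let $g(x,z)$ be measurable in $x$ and continuous in $z$. Then the set of minimizers of $g(x,\cdot)$ on $\Gamma(x)$ is a measurable map of $x$ with nonempty compact values, and it has a measurable selector.
\end{itemize}

Let $N(x,w)\subset\mathbb R^2$ be the set of equilibrium cost vectors of $G(x,w)$.

\begin{lem}\label{select}
Suppose Assumptions \ref{cont} and \ref{dens} hold. Let $w\in\mathbb B_+(X)^2$ and let $v:X\to\mathbb R^2$ be Borel. There is $(\Phi,\Psi)\in S_1\times S_2$ such that $(\Phi(x),\Psi(x))$ is an equilibrium of $G(x,w)$ for every $x$, with cost vector $v(x)$ whenever $v(x)\in N(x,w)$.
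\end{lem}

\begin{proof}
The nonnegative function
\[
u_1^w(x,\varphi,\psi)-\min_au_1^w(x,a,\psi)+u_2^w(x,\varphi,\psi)-\min_bu_2^w(x,\varphi,b)
\]
is Borel in $x$ and continuous on $Z=\mathcal P(A)\times\mathcal P(B)$. By Glicksberg's theorem its minimum over $Z$ is zero, so its minimizers are exactly the equilibria of $G(x,w)$. The measurable maximum theorem shows that they form a measurable map $\Gamma$. Apply that theorem once more to minimize the distance from $(u_1^w,u_2^w)(x,\varphi,\psi)$ to $v(x)$ over $\Gamma(x)$, and take a selector.
\end{proof}

The first existence theorem needs neither Assumption \ref{erg} nor additivity.

\begin{thm}\label{markov}
Under Assumptions \ref{cont} and \ref{dens} there is a Nash equilibrium in Markov strategies.
\end{thm}

\begin{proof}
Let $V_1^0=V_2^0=1$. For $n\ge1$, use Lemma \ref{select} to choose $(\Phi_n,\Psi_n)\in S_1\times S_2$ that gives an equilibrium of $G(x,V^{n-1})$ at each $x$, and set
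\[
V_i^n(x)=Q_iV_i^{n-1}(x,\Phi_n(x),\Psi_n(x))\in[1,e^{n\bar c}].
\]
Fix $x_0\in X$ and put $K=\kappa e^{\bar c}$. By Assumption \ref{dens}, for $f\in\mathbb B_+(X)$ and all $x,\varphi,\psi$,
\begin{equation}\label{harnack}
K^{-1}Q_if(x_0,\varphi,\psi)\le Q_if(x,\varphi,\psi)\le K\,Q_if(x_0,\varphi,\psi).
\end{equation}

An \emph{$n$-block} is the following plan for $n$ stages. At the first stage the players use the mixed actions $\Phi_n(x_0)$ and $\Psi_n(x_0)$, whatever the state is. They then use $(\Phi_{n-1},\Psi_{n-1}),\dots,(\Phi_1,\Psi_1)$ in this order.

Suppose such a block starts at state $x$, player 2 follows it, and player 1 plays arbitrarily, with first mixed action $\varphi$. Let $C$ be the total cost of the block to player 1. Backward induction over the last $n-1$ stages, then \eqref{harnack}, and then the equilibrium property at $x_0$ give
\begin{equation}\label{lower}
\begin{aligned}
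E[e^C\mid\text{past}]&\ge Q_1V_1^{n-1}(x,\varphi,\Psi_n(x_0))\\
&\ge K^{-1}Q_1V_1^{n-1}(x_0,\varphi,\Psi_n(x_0))\ge K^{-1}V_1^n(x_0).
\end{aligned}
\end{equation}
If player 1 also follows the block, then
\begin{equation}\label{upper}
E[e^C\mid\text{past}]=Q_1V_1^{n-1}(x,\Phi_n(x_0),\Psi_n(x_0))\le K\,V_1^n(x_0).
\end{equation}
The same bounds hold with the players exchanged.

Choose $n_1<n_2<\cdots$ such that $n_k^{-1}\ln V_i^{n_k}(x_0)$ has a limit $\rho_i$ for $i=1,2$. For $k=1,2,\dots$ in turn, play the $n_k$-block $n_{k+1}$ times. This defines a pair of Markov strategies. Let $m_j$ be the length of the $j$th block played, and let $T_j=m_1+\dots+m_j$. Then
\[
m_j^{-1}\ln\big(K^{\pm1}V_i^{m_j}(x_0)\big)\to\rho_i,\qquad m_{j+1}/T_j\to0.
\]
The second limit holds because no $n_{k+1}$-block starts before time $n_kn_{k+1}$.

Multiply the bounds \eqref{lower} and \eqref{upper} over the first $j$ blocks. We find that $\ln E_x[e^{C_i^{T_j}}]$ is at least $(\rho_i+o(1))T_j$ whenever the opponent of player $i$ follows the plan, and at most $(\rho_i+o(1))T_j$ when both players do. For $T_j\le n\le T_{j+1}$ we have $0\le C_i^n-C_i^{T_j}\le\bar c\,m_{j+1}=o(T_j)$. So from every initial state the plan costs player $i$ exactly $\rho_i$, and every unilateral deviation costs that player at least $\rho_i$.
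\end{proof}

For a stationary equilibrium we add hypotheses under which the sets $N(x,w)$ are convex and uniformly bounded.

\begin{thm}\label{stationary}
Suppose Assumptions \ref{cont}, \ref{dens}, \ref{arat} and \ref{two} hold, $c_1$ does not depend on $a$, and $c_2$ does not depend on $b$. Then there is a Nash equilibrium in $S_1\times S_2$.
\end{thm}

\begin{proof}
Let $W$ be the set of $w\in L^2(\lambda;\mathbb R^2)$ with values in the square $[\gamma^{-1},\gamma e^{\bar c}]^2$. It is convex, and it is compact and metrizable in the weak topology. The game $G(x,w)$ depends only on the $\lambda$-equivalence class of $w$, and $N(x,w)$ lies in the same square. We have
\[
\lambda(w_1)\,u_1^w(x,a,b)=e^{c_1(x,b)}\Big(\int w_1(y)P_1(dy|x,a)+\int w_1(y)P_2(dy|x,b)\Big).
\]
Whatever player 2 does, the best replies of player 1 are therefore the measures on the compact set $A^*$ of actions that minimize the first integral. Define $B^*$ in the same way for player 2. The equilibria of $G(x,w)$ form the set $\mathcal P(A^*)\times\mathcal P(B^*)$. On this set $u_1^w$ depends only on $\psi$, and $u_2^w$ only on $\varphi$, each affinely and continuously. Thus $N(x,w)$ is a product of two compact intervals.

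Define
\[
F(w)=\{v\in W:\ v(x)\in N(x,w)\text{ for $\lambda$-almost every }x\}.
\]
This set is convex, and it is nonempty by Lemma \ref{select}. To see that $F$ has closed graph, let $w^n\to w$ and $v^n\to v$ weakly, with $v^n\in F(w^n)$.

For fixed $x$, the map $(a,b)\mapsto h(x,a,b,\cdot)$ is continuous into $L^2(\lambda)$ by bounded convergence, so its range is norm compact. A weakly convergent sequence of functionals converges uniformly on norm compact sets. Hence $u_i^{w^n}(x,\cdot,\cdot)\to u_i^w(x,\cdot,\cdot)$ uniformly. It follows that limit points of equilibria of $G(x,w^n)$ are equilibria of $G(x,w)$, and that the distance from $v^n(x)$ to $N(x,w)$ tends to zero for almost every $x$.

By Mazur's lemma there are convex combinations of $\{v^k:k\ge n\}$ that converge to $v$ in norm as $n\to\infty$, and so almost everywhere along a subsequence. Since $N(x,w)$ is closed and convex, $v\in F(w)$.

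The Fan--Glicksberg theorem now gives $w\in F(w)$. Take $(\Phi,\Psi)$ from Lemma \ref{select}, with $v$ a Borel version of $w$, and put $w_i^*(x)=u_i^w(x,\Phi(x),\Psi(x))$. Then $w^*=w$ almost everywhere, so $G(x,w^*)=G(x,w)$ for every $x$. Thus $w^*$ satisfies \eqref{eig}, and Proposition \ref{char}(i) shows that $(\Phi,\Psi)$ is a Nash equilibrium.
\end{proof}

\begin{rem}\normalfont
The game \eqref{game} meets every hypothesis of Theorem \ref{stationary} except that $c_1$ depends on $a$. So the condition on the costs cannot be dropped, even for one of the two players.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}. Third edition, Springer, 2006.

\bibitem{BG} A.~Basu and M.~K. Ghosh. Nonzero-sum risk-sensitive stochastic games on a countable state space. \emph{Math. Oper. Res.}, 43:516--532, 2018.

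\bibitem{BR} N.~B\"auerle and U.~Rieder. Zero-sum risk-sensitive stochastic games. \emph{Stochastic Process. Appl.}, 127:622--642, 2017.

\bibitem{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{BB} A.~Biswas and V.~S. Borkar. Ergodic risk-sensitive control: a survey. \emph{Annu. Rev. Control}, 55:118--141, 2023.

\bibitem{BPPS} B.~Bose, C.~Pal, S.~Pradhan and S.~Saha. Nonzero-sum discrete-time stochastic games with risk-sensitive ergodic cost criterion. arXiv:2408.12849, August 2024.

\bibitem{DS} G.~B. Di~Masi and \L.~Stettner. Risk-sensitive control of discrete-time Markov processes with infinite horizon. \emph{SIAM J. Control Optim.}, 38:61--78, 1999.

\bibitem{Fan} K.~Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 38:121--126, 1952.

\bibitem{GB} M.~K. Ghosh and A.~Bagchi. Stochastic games with average payoff criterion. \emph{Appl. Math. Optim.}, 38:283--301, 1998.

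\bibitem{Glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.

\bibitem{HPRV} C.~J. Himmelberg, T.~Parthasarathy, T.~E.~S. Raghavan and F.~S. Van~Vleck. Existence of $p$-equilibrium and optimal stationary strategies in stochastic games. \emph{Proc. Amer. Math. Soc.}, 60:245--251, 1976.

\bibitem{Hopf} E.~Hopf. An inequality for positive linear integral operators. \emph{J. Math. Mech.}, 12:683--692, 1963.

\bibitem{HM} R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Sci.}, 18:356--369, 1972.

\bibitem{Levy} Y.~Levy. Discounted stochastic games with no stationary Nash equilibrium: two examples. \emph{Econometrica}, 81:1973--2007, 2013.

\bibitem{LM} Y.~J. Levy and A.~McLennan. Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: two examples''. \emph{Econometrica}, 83:1237--1252, 2015.

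\bibitem{NR} A.~S. Nowak and T.~E.~S. Raghavan. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. \emph{Math. Oper. Res.}, 17:519--526, 1992.

\bibitem{Rieder} U.~Rieder. Equilibrium plans for non-zero-sum Markov games. In O.~Moeschlin and D.~Pallaschke, editors, \emph{Game Theory and Related Topics}. North-Holland, 1979.

\end{thebibliography}
\end{document}
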